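# Linear chance constrained sets approximation: Nearly matching bounds on complexity versus conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the worst-case description size of an inner approximation of a chance constrained set in terms of its conservatism. Consider $n_\ell$ joint linear inequalities in $n$ variables, with arbitrary distribution and violation level $\varepsilon\le 1/100$. Let $L=\ln(3nn_\ell/\varepsilon)$ and $CL/n\le\gamma\le 1/(CL^5)$, where $C$ is an absolute constant. Every convex body that is feasible at level $\varepsilon/2$ has a $\gamma$-scaled copy inside a polytope that is feasible at level $\varepsilon$ and is described, with auxiliary variables, by $n^2(1+\gamma^2n_\ell/\varepsilon)L^{O(1)}$ nonzero coefficients. When shapes are counted in bits and an affine map is charged $n^2$, this order is optimal up to powers of $L$ among all families of shapes, convex or not. The general construction is an existence result. For sampled polytopes we also give a procedure based on convex programming, which attains the same order when the asymmetry is bounded and $\gamma\ge n^{-1/2}$.

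## 1. Introduction

In stochastic model predictive control (SMPC), one chance constraint is used many times, with different states and costs. It is therefore convenient to replace it offline by a deterministic set whose points are all feasible [2]. This set should be simple, because it enters every online optimization. It should also be large, because it limits the performance of the controller.

Mammarella, Mirasierra, Lorenzen, Alamo and Dabbene [1] pose this approximation problem for joint linear chance constraints. They select a *simple approximating set* (SAS) from a library of shapes and scale it until it is safe. The designer thus controls the complexity, but is not told how much of the feasible region a given complexity can retain, or whether another library would retain more.

Two extreme answers are known. Up to logarithms, the sampled polytope of learning theory needs no shrinking and has $n^2n_\ell/\varepsilon$ coefficients. An ellipsoid has about $n^2$ coefficients, but may retain only a $1/n$-scaled copy of a convex feasible region. We show that, in the range given in the abstract and up to logarithmic factors, retaining a $\gamma$-scaled copy has worst-case cost
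$$n^2+\gamma^2\,\frac{n^2n_\ell}{\varepsilon}.$$
The upper bound needs no symmetry, moment or margin assumption. Its two factors $\gamma$ have different origins: about $\gamma n/\varepsilon$ scenarios are kept, and in suitable variables each inequality needs only about $\gamma n$ coefficients. The lower bound applies to all finitely encoded shapes. These include the zonotopes studied in [1] and the polynomial superlevel sets proposed there for future work.

Section 2 formulates the problem and Section 3 reviews earlier work. Section 4 states the main results. Section 5 constructs the nearly optimal SAS, and Section 6 gives a computable variant. Section 7 proves the lower bound, and Section 8 concludes. The Appendix contains the standard facts (F1)–(F9) and the proofs of two lemmas.

### 1.1 Notation

We write $[N]=\{1,\dots,N\}$ and $v_+=\max\{v,0\}$. The Euclidean norm is $|\cdot|$, and its unit ball in $\mathbb R^s$ is $\mathbb B^s$. A *convex body* is a compact convex set with nonempty interior. The *asymmetry* of a convex body $K$ is the least $\kappa\ge1$ such that $\theta_c-(K-\theta_c)/\kappa\subseteq K$ for some $\theta_c$. For a vector $v$,
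$$\operatorname{top}_k v\doteq\max_{|J|\le k}\sum_{j\in J}v_j=\min_{t\ge0}\Big\{kt+\sum_j(v_j-t)_+\Big\}.\tag{1}$$
Throughout, $n\ge2$ and $L\doteq\ln(3nn_\ell/\varepsilon)$. Constants $C,C_0,C_1,\dots$ depend only on the parameter $\eta$ where it is present, and are otherwise absolute. The value of $C$ may change from line to line.

## 2. Problem formulation

Let $w$ be random, and let $F(w)\in\mathbb R^{n_\ell\times n}$ and $g(w)\in\mathbb R^{n_\ell}$ be measurable, with rows $f_\ell(w)^\top$ and entries $g_\ell(w)$. The probability of violation and the chance constrained set are
$$\mathsf{Viol}(\theta)\doteq\Pr\{F(w)\theta\not\le g(w)\},\qquad \mathbb X_\varepsilon\doteq\{\theta\in\mathbb R^n:\mathsf{Viol}(\theta)\le\varepsilon\}.$$
Thus $\mathbb X_0$ is the robust set. A realization of $w$ is a *scenario*, and $\mathbb X_N$ denotes the set of points that satisfy $N$ sampled scenarios.

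**Definition 1 ($\gamma$-approximation).** A set $\mathbb S$ is a $\gamma$-approximation of a convex body $K$ if $z+\gamma K\subseteq\mathbb S\subseteq\mathbb X_\varepsilon$ for some $z\in\mathbb R^n$.

In our constructions $z=(1-\gamma)\theta_c$ with $\theta_c\in K$. Then, for all convex costs $J$ simultaneously,
$$J(\theta_c)-\min_{\mathbb S}J\ \ge\ \gamma\Big(J(\theta_c)-\min_KJ\Big).$$

**Example 1 (Why the benchmark is convex).** Let the constraint be $\theta_j\le1$, with $j$ uniform in $[n]$ and $n\ge2/\varepsilon$. Then $\mathbb X_{\varepsilon/2}$ contains all coordinate axes, so every scaled copy of it has convex hull $\mathbb R^n$. No convex subset of $\mathbb X_\varepsilon$ contains such a copy. We therefore compete with an arbitrary *convex* inner approximation $K$, however complicated.

**Definition 2 (Size and libraries).** A polytope has *size* at most $s$ if it is the projection of the solution set of a linear system with at most $s$ nonzero coefficients. A *library* is a finite family $\mathcal L$ of subsets of $\mathbb R^n$, chosen without knowing the distribution. It *serves* $K$ at scale $\gamma$ if some affine image of one of its members is a $\gamma$-approximation of $K$.

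Any method that encodes a shape in $b$ bits defines a library with at most $2^b$ members. The affine map may have arbitrary real entries, and we charge $n^2$ for it.

**Problem 1 (Complexity at a given conservatism).** Determine
$$\mathsf C(\gamma)\doteq n^2+\min\log_2|\mathcal L|,$$
where $\mathcal L$ must serve at scale $\gamma$ every convex body $K\subseteq\mathbb X_{\varepsilon/2}$, for every distribution of $(F,g)$.

## 3. Overview of earlier approaches

### 3.1 Sample-based techniques

The scenario approach certifies the optimizer of a sampled program [4]. Learning theory certifies the whole set $\mathbb X_N$, with $N$ of order $(n/\varepsilon)\ln(n_\ell/\varepsilon)$; see [3] and [1, Lemma 1]. Probabilistic scaling [1] certifies a set of prescribed complexity, but does not bound its conservatism.

Lauer [5] shows that margins can remove the dimension from the sample size. His bounds depend on norms of the constraints and of the decision variables. Our subsampling steps are also margin arguments, in which the required normalization is derived from the geometry instead of being assumed.

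### 3.2 Robust techniques

The conditional value at risk (CVaR) gives a convex inner approximation [6], and rescaling the scenarios individually can tighten it [7]. The set of Section 5 involves a sparse, rescaled CVaR constraint.

### 3.3 Geometric techniques

Barvinok [8] studies the approximation of convex bodies by polytopes with few vertices. Huang and Rudelson [9] show that, around classical centers, nonsymmetric bodies are much harder to approximate than symmetric ones. Their use of a cone-like body over a random symmetric polytope is related to Section 7, whose counting argument follows Gluskin [10]. Bit complexity for approximating $\ell_p$ norms on a subspace is studied in [11].

Our upper bound borrows four ideas: change of density as in Nikishin's theorem [12], entropy estimates for subspaces of $L_1$ [13], entrywise random sparsification [14], and volumetric spanners [15]. To our knowledge, nearly matching bounds for Problem 1 have not been obtained before.

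## 4. The complexity–conservatism trade-off

**Theorem 1 (Sparse SAS).** For each $\eta\in(0,1)$ there is a constant $C$ with the following property. Let the distribution be arbitrary, let $\varepsilon\in(0,1)$ and $k\in[n]$, and let $K\subseteq\mathbb X_{(1-\eta)\varepsilon}$ be a convex body. Then there are $\theta_c\in K$ and a polytope $\mathbb S$ such that
$$\theta_c+\gamma(K-\theta_c)\subseteq\mathbb S\subseteq\mathbb X_\varepsilon,\qquad \gamma=\frac{k}{CnL^5},$$
and $\mathbb S$ has size at most
$$s=C\Big(n^2L+\frac{k^2n_\ell}{\varepsilon}\Big).$$
Moreover, $\mathbb S$ is an affine image of a member of a library $\mathcal L$ that depends only on $(n,n_\ell,\varepsilon,\eta,k)$ and satisfies $\ln|\mathcal L|\le CsL$.

**Theorem 2 (Lower bound for every library).** There is an absolute constant $C$ with the following property. Suppose that
$$\varepsilon\le\frac1{100},\qquad \frac{CL}{n}\le\gamma\le1,\qquad \frac{\gamma^2n_\ell}{\varepsilon}\ge CL^2.\tag{2}$$
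Then there is a finite family of finitely supported distributions, each with $\mathbb X_\varepsilon$ bounded and $\mathbb X_0$ a convex body, such that any library serving all their robust sets $\mathbb X_0$ at scale $\gamma$ satisfies
$$\ln|\mathcal L|\ge\frac{\gamma^2n^2n_\ell}{CL\,\varepsilon}.$$
If also $\gamma^2n\ge CL$, the sets $\mathbb X_0$ can be taken to have asymmetry at most $3$.

The proofs are given in Sections 5 and 7. Together, the two theorems answer Problem 1 up to logarithms.

**Corollary 1 (Quadratic law).** If $\varepsilon\le1/100$ and $CL/n\le\gamma\le1/(CL^5)$, then
$$\frac1{CL^2}\ \le\ \frac{\mathsf C(\gamma)}{n^2\,(1+\gamma^2n_\ell/\varepsilon)}\ \le\ CL^{11}.$$

*Proof:* For the upper bound, apply Theorem 1 with $\eta=1/2$ and $k=\lceil C'\gamma nL^5\rceil\le n$, where $C'$ is the constant of that theorem. If the last condition in (2) holds, the lower bound follows from Theorem 2, since $\mathbb X_0\subseteq\mathbb X_{\varepsilon/2}$. Otherwise it follows from $\mathsf C(\gamma)\ge n^2$. ∎

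**Remark 1 (Reading the law).** For $\gamma\le1/n$, John's theorem shows that the library $\{\mathbb B^n\}$ suffices. Hence the lower end of the range is sharp up to the factor $CL$. Within the range, and ignoring logarithms, the scale $\gamma=\sqrt{\varepsilon/n_\ell}$ costs no more than one ellipsoid. Above that scale the cost grows quadratically.

The lower bound extends to inequalities with arbitrary real coefficients.

**Corollary 2 (Number of inequalities).** Assume (2) with a larger constant $C$. Then, for some distribution, every polyhedron in $\mathbb R^n$ that is a $\gamma$-approximation of $\mathbb X_0$ has at least $\gamma^2nn_\ell/(CL^2\varepsilon)$ facets.

*Proof:* Take the family of Theorem 2 for the scale $3\gamma/5$. Suppose that each member has a $\gamma$-approximation $P$ with at most $m$ facets. This $P$ is a convex body. By (F2), after an affine map, $P=\{x:a_i^\top x\le1,\ i\in[m]\}$ with $|a_i|\le1$ and $P\subseteq n\mathbb B^n$.

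Round each $a_i$ to a fixed grid, with error at most $1/(4n)$. The resulting polytope $P'$ satisfies $\frac35P\subseteq\frac34P'\subseteq P$. These polytopes form a library of at most $e^{CmnL}$ members that serves the family at scale $3\gamma/5$. Theorem 2 gives the claim. ∎

For constant $\gamma$, Corollary 2 shows that the number of inequalities in the learning theory bound is unavoidable in the worst case, up to logarithms. This remains true after any pruning or clustering of the constraints.

## 5. Candidate SAS: Sparse sampled polytope

This section proves Theorem 1.

### 5.1 Reduction to a finite problem

Put $\beta=\eta\varepsilon/4$ and $\alpha=\varepsilon-3\beta$. By (F1) there is a list of $N$ scenarios, with $\ln N\le CL$, whose violation frequency is uniformly within $\beta$ of $\mathsf{Viol}$. From now on, $w$ ranges over this list. Each point of $K$ violates at most $\alpha N$ scenarios. Each point that violates at most $(\alpha+2\beta)N$ scenarios lies in $\mathbb X_\varepsilon$.

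By (F2) we may choose affine coordinates in which $2\sqrt n\,\mathbb B^n\subseteq K\subseteq2n^{3/2}\mathbb B^n$. Let $P=\operatorname{conv}(K\cap\mathbb Z^n)$. Every unit lattice cube that meets $K/2$ lies in $K$, so
$$K/2\subseteq P\subseteq K.$$

Put $d=n+1$, and identify $\theta$ with $x=(\theta,1)\in\mathbb R^d$. The row $a_{w\ell}=(f_\ell(w),-g_\ell(w))$ is violated when $a_{w\ell}^\top x>0$. Replace zero rows by $(0,-1)$. Add the $d$ unit vectors as auxiliary rows that belong to no scenario. The rows $a_i$, $i\in[R]$, now span $\mathbb R^d$, and $\ln R\le CL$.

### 5.2 Normalization of the constraints

Different points of $P$ may violate different scenarios, by arbitrary amounts. The next lemma provides one rescaling of the rows that controls these violations and also prepares both the subsampling and the sparsification. It is proved in Appendix A.2.

**Lemma 1 (Normalization).** There exist a matrix $U\in\mathbb R^{d\times2d}$ whose columns are vertices of $P$, positive multiples $b_i$ of the rows $a_i$, a probability vector $\nu\in\mathbb R^R$, a point $c\in P$, and a set $G$ of at least $(1-\alpha-\beta)N$ scenarios with the following properties. Write
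$$\phi_w(x)=\max_\ell b_{w\ell}^\top x,\qquad \|x\|_\nu=\sum_i\nu_i|b_i^\top x|,\qquad M=\sum_i\nu_ib_ib_i^\top.$$

- (a) $P\subseteq U\mathbb B^{2d}$, and $\|U^\top b_i\|_1\le4d$ for all $i$. In particular, $|b_i^\top x|\le4d$ on $P$.
- (b) $\|x\|_\nu\le6$ on $P$. Also $M\succ0$, and $b_i^\top M^{-1}b_i\le d$ for all $i$.
- (c) For $x\in P$ and $t\ge C_0L$, at most $C_0L\varepsilon N/t$ scenarios $w\in G$ have $\phi_w(x)>t$.
- (d) $\phi_w(c)\le-1/(C_0L^3)$ for all $w\in G$.

We also need a covering estimate of the type introduced in [13]. It is proved in Appendix A.3.

**Lemma 2 (Covering).** Let $b_1,\dots,b_R\in\mathbb R^d$ and a probability vector $\nu$ satisfy $M\succ0$ and $b_i^\top M^{-1}b_i\le d$ for all $i$. Call a set a *$t$-cell* if each function $b_i^\top x$ varies by at most $t$ on it. For every $t>0$:

- (i) $\{x:x^\top Mx\le1\}$ is a union of at most $\exp(Cd\ln(2R)/t^2)$ $t$-cells.
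- (ii) $\{x:\|x\|_\nu\le1\}$ is a union of at most $\exp(Cd\ln(2R)/t)$ $t$-cells.

### 5.3 Construction of the set

*Step 1: an outer norm ball.* Let $\mathbb O=\{x:\|x\|_\nu\le14\}$. By Lemma 2, it is a union of at most $\exp(C_1dL/t)$ $t$-cells. On each of them, every $\phi_w$ varies by at most $t$.

By (F5) there is a matrix $B_0$ with at most $Cd\ln d$ rows such that $\|x\|_\nu\le\|B_0x\|_1\le2\|x\|_\nu$. Since $P$ contains $(0,1)$ and all $(e_j,1)$, the entries of $B_0$ are bounded by $24$. The entries of $U$ are bounded by $2n^{3/2}$. Rounding $B_0$ to multiples of $d^{-C}$ therefore gives a matrix $B$ with $\|(B-B_0)x\|_1\le1$ on $2U\mathbb B^{2d}$. Hence
$$P\subseteq\{x\in2U\mathbb B^{2d}:\|Bx\|_1\le13\}\subseteq\mathbb O.\tag{3}$$

*Step 2: few scenarios.* Draw $m=\lceil16k/\beta\rceil$ scenarios independently and uniformly from the list. Let $W$ be the list of those draws that lie in $G$, and put $\phi_W=(\phi_w)_{w\in W}$. Set $\Gamma=C_2dL^2$, with $C_2\ge C_1$ large. We claim that, with positive probability,
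$$\operatorname{top}_k\phi_W(x)\le\Gamma\quad\text{for all }x\in P,\tag{4}$$
and, for all $x\in\mathbb O$,
$$\operatorname{top}_k\phi_W(x)\le3\Gamma\ \Longrightarrow\ \#\{w\in G:\phi_w(x)>4\Gamma/k\}\le\beta N.\tag{5}$$

For (4), consider the values $t=2^jC_0L\le4d$, $j\ge0$. There are at most $CL$ of them. In each $t$-cell that meets $P$, fix a point $x'\in P$. By Lemma 1(c), the number of entries of $\phi_W(x')$ above $t$ is binomial with mean at most $CdL/t$. A binomial variable exceeds $y$ with probability at most $2^{-y}$ when $y$ is at least six times its mean.

Take $y=C_3dL/t$ with $C_3$ large. Since $dL/t\ge L/4$, a union bound over all cells and all $t$ leaves a failure probability of at most $1/2$. Outside this event, for every $x\in P$ and every such $t$, at most $C_3dL/t$ entries of $\phi_W(x)$ exceed $2t$. No entry exceeds $4d$. Summing over the layers $[2t,4t]$ gives
$$\sum_{w\in W}(\phi_w(x)-2C_0L)_+\le CdL^2,$$
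and (4) follows from (1).

For (5), use $t=\Gamma/k$, so that there are at most $e^k$ cells. Suppose that a cell contains a point $x'$ at which more than $\beta N$ scenarios of $G$ have $\phi_w(x')>4\Gamma/k$. The number of draws among these scenarios has mean at least $16k$. By Chernoff's bound, it is below $k$ with probability at most $e^{-2k}$. When it is at least $k$, we have $\operatorname{top}_k\phi_W>3\Gamma$ on the whole cell. So (5) fails with probability at most $e^{-k}<1/2$.

Fix a list $W$ that satisfies (4) and (5).

*Step 3: few coefficients.* Let $q=d/k$. For each row $i$ of each member of $W$, put $y_i=U^\top b_i$. Round all entries independently and without bias to adjacent multiples of $q$, obtaining $\hat y_i=y_i+\Delta_i$. Then
$$\Pr\{\hat y_{ij}\ne0\}\le|y_{ij}|/q,\qquad \mathbb E\Delta_{ij}^2\le q|y_{ij}|.$$
By Lemma 1(a), each $\hat y_i$ has at most $4k$ nonzero entries in expectation. With probability at least $2/3$, there are at most $12kmn_\ell$ nonzero entries in total.

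Fix a set $J$ of at most $k$ rows and a choice of signs. The variable $|\sum_{i\in J}\pm\Delta_i|$ has mean at most $\sqrt{4kdq}=2d$. It is a convex, $q\sqrt k$-Lipschitz function of the Bernoulli rounding variables. There are at most $(2mn_\ell+1)^k\le e^{CkL}$ choices of $J$ and signs. By (F9), with probability at least $2/3$, all these variables are at most $Cd\sqrt L$.

Fix a rounding with both properties, and put $\hat\phi_w(\xi)=\max_\ell\hat y_{w\ell}^\top\xi$. For $|\xi|\le2$, the $k$ largest numbers $|\Delta_i^\top\xi|$ have sum at most $Cd\sqrt L\le\Gamma$. Therefore
$$\big|\operatorname{top}_k\hat\phi_W(\xi)-\operatorname{top}_k\phi_W(U\xi)\big|\le\Gamma\qquad\text{for }|\xi|\le2.\tag{6}$$

*Step 4: scaling.* By (F6) there is a fixed polytope $\mathbb Q$ of size $O(d^2)$ with $\mathbb B^{2d}\subseteq\mathbb Q\subseteq2\mathbb B^{2d}$. Define the shape
$$Z=\big\{x=U\xi:\ \xi\in\mathbb Q,\ \ x_d=1,\ \ \|Bx\|_1\le13,\ \ \operatorname{top}_k\hat\phi_W(\xi)\le2\Gamma\big\}.$$
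Lemma 1(a), (3), (4) and (6) give $P\subseteq Z\subseteq\mathbb O$. Put
$$\mathbb S=(1-\gamma')c+\gamma'Z,\qquad \gamma'=\frac{k}{8C_0\Gamma L^3}\le\frac12.$$

Let $x\in Z$. By (6) and (5), all but $\beta N$ scenarios of $G$ satisfy $\phi_w(x)\le4\Gamma/k$. For these scenarios, convexity and Lemma 1(d) give
$$\phi_w\big((1-\gamma')c+\gamma'x\big)\le-\frac1{2C_0L^3}+\frac{4\gamma'\Gamma}{k}=0.$$
Each point of $\mathbb S$ thus violates at most $(\alpha+2\beta)N$ scenarios, so $\mathbb S\subseteq\mathbb X_\varepsilon$.

Also $\mathbb S\supseteq(1-\gamma')c+(\gamma'/2)K$. This is the copy of $K$ scaled by $\gamma'/2\ge k/(CnL^5)$ around $\theta_c=\frac{1-\gamma'}{1-\gamma'/2}\,c$. The point $\theta_c$ lies in $K$ because $0$ and $c$ do.

By (1), the description of $Z$ is linear, with $O(d^2\ln d+kmn_\ell)$ nonzero coefficients. Returning to the original coordinates adds $O(n^2)$ more. Finally, $Z$ is determined by the integer matrix $U$, the rounded matrix $B$, the length of $W$, and the positions and values of the nonzero entries of the $\hat y_i$. Each of these $O(s)$ numbers has at most $e^{CL}$ possible values, which gives the library. Theorem 1 is proved. ∎

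## 6. Candidate SAS: Sampled polytope cut by a norm ball

The proof of Lemma 1 uses a fixed point and a maximization over the vertices of $P$, so it is not an efficient algorithm. When the benchmark is the sampled polytope $\mathbb X_N$, the subsampling step can be carried out by convex programming. The resulting SAS intersects a sampled polytope with a norm ball, and so combines the two kinds of shape considered in [1].

**Algorithm 1.** The inputs are $\varepsilon,\delta\in(0,1)$ and $\gamma\in(0,1/2]$.

1. Draw $N=\lceil C(nL+\ln(1/\delta))/\varepsilon\rceil$ scenarios. Stop without output if $\mathbb X_N$ is not a convex body. Drop the rows with $f_i=0$.
2. Choose one of the following options, writing $b_i=f_i/(g_i-f_i^\top\theta_c)$.
   - **(A)** Let $\theta_c$ be the center of the largest ellipsoid in $\mathbb X_N$, and let $\nu$ be its John weights from (F2). Sample $B$ as in (F5), with failure probability $\delta/4$. Put $\mathbb O=\{u:\|Bu\|_1\le4\}$ and $\chi=\gamma$.
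   - **(B)** Let $\theta_c$ attain the asymmetry $\kappa$ of $\mathbb X_N$, and let $\nu$ maximize $\det M$. Put $\mathbb O=\{u:u^\top Mu\le\kappa^2\}$ and $\chi=\kappa^2\gamma^2$.
3. Draw $m=\lceil C(\chi n\ln(2Nn_\ell)+\ln(4/\delta))/\varepsilon\rceil$ of the $N$ scenarios, independently and uniformly. Let $\mathbb X_m$ be their feasible set.
4. Return $\mathbb S=\theta_c+\gamma\big(\mathbb O\cap(\mathbb X_m-\theta_c)\big)$.

In option (B), the center is found by linear programming. Indeed, the conditions $f_i^\top\theta_c-\min_{\mathbb X_N}f_i^\top\theta\le\kappa(g_i-f_i^\top\theta_c)$ are linear in $\kappa$ and $(1+\kappa)\theta_c$.

**Theorem 3 (Computable SAS).** For every distribution and either option, with probability at least $1-\delta$, Algorithm 1 either stops at step 1 or returns a set with
$$\theta_c+\gamma(\mathbb X_N-\theta_c)\subseteq\mathbb S\subseteq\mathbb X_\varepsilon.$$

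*Proof:* In option (A), assume that the sampling of $B$ succeeds. Let $u\in\mathbb X_N-\theta_c$, so that $b_i^\top u\le1$ for all $i$. In option (A), $\sum_i\nu_ib_i=0$ gives $\|u\|_\nu=2\sum_i\nu_i(b_i^\top u)_+\le2$. In option (B), $|b_i^\top u|\le\kappa$ for all $i$. In both cases $u\in\mathbb O$, which proves the first inclusion.

By (F2), Lemma 2 applies in dimension $n$. Hence $\mathbb O$ is a union of at most $\exp(C\chi n\ln(2Nn_\ell))$ $t$-cells with $t=1/(2\gamma)$. Suppose that a cell contains a point $u$ such that $\theta_c+\gamma u$ violates more than $\varepsilon N/2$ scenarios. Each of these scenarios has a row with $b_i^\top u>1/\gamma$. On the whole cell, that row exceeds $1/(2\gamma)\ge1$. So drawing one such scenario excludes the cell, and this fails with probability at most $e^{-\varepsilon m/2}$.

A union bound shows that, except with probability $\delta/4$, every point of $\mathbb S$ violates at most $\varepsilon N/2$ scenarios. By (F1), except with probability $\delta/2$, all such points lie in $\mathbb X_\varepsilon$. ∎

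**Remark 2 (Comparison with the law).** Ignore logarithms. For bounded $\kappa$ and $\gamma\ge n^{-1/2}$, option (B) uses $n^2(1+\gamma^2n_\ell/\varepsilon)$ coefficients. This is the order that the last part of Theorem 2 gives for bounded asymmetry. For arbitrary asymmetry and $\gamma\ge1/n$, option (A) uses $n^2(1+\gamma n_\ell/\varepsilon)$ coefficients, and so achieves one of the two factors $\gamma$.

## 7. Worst-case example: Proof of Theorem 2

The symbols introduced in this section are local to it.

### 7.1 The distributions

Take $p=\lceil1/\gamma\rceil$. For the last assertion of the theorem, take $p=1$ instead. In both cases $p\le2/\gamma$ and $p\gamma^2n\ge CL$. Put
$$d=\lfloor n/p\rfloor-1,\qquad \omega=2+\frac2{p\gamma},\qquad r=\Big\lfloor\frac d{C_4\omega^2L}\Big\rfloor,$$
where $C_4$ is a large absolute constant, chosen before the constant in (2). We have $d\ge n/(2p)$ and $p\omega\le6/\gamma$, so $d/\omega^2\ge p\gamma^2n/72$. Hence $r\ge1$ and
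$$rd\ge\frac{\gamma^2n^2}{288\,C_4L}.\tag{7}$$
Write $\theta=(t,x_1,\dots,x_p,x_0)$, where $t\in\mathbb R^p$, $x_a\in\mathbb R^d$ for $a\in[p]$, and $x_0$ holds the remaining coordinates. The pair $(t_a,x_a)$ is *block* $a$.

A scenario first selects uniformly one of $\lfloor1/(25\varepsilon)\rfloor$ classes. Each class has $n_\ell$ *slots*, and each slot of the selected class produces one inequality. With the sign families $\mathcal H_s$ of (F7), the slots are filled as follows.

- One slot produces $\sum_at_a\le1$.
- One slot produces $h^\top\theta\le n$, with $h$ uniform in $\mathcal H_n$.
- Each block $a$ receives $n_b$ slots, with $n_b$ as large as possible. Such a slot carries a matrix $A\in\{\pm1\}^{r\times d}$ and produces $h^\top Ax_a\le\sqrt r\,t_a$, with $h$ uniform in $\mathcal H_r$.
- The remaining slots produce $0\le1$.

By (2), $pn_b\ge n_\ell/(100\varepsilon)$. An *instance* $I$ is a choice of all the matrices $A$. We give the instances the uniform distribution.

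Each class has probability at least $25\varepsilon$. So a point of $\mathbb X_\varepsilon$ cannot violate any slot with conditional probability $1/24$ or more. By (F7), $\mathbb X_\varepsilon$ is contained in
$$Q(I)=\Big\{\theta:\ |\theta|\le\sqrt2\,n,\ \ \sum_at_a\le1,\ \ |Ax_a|\le\sqrt{2r}\,t_a\text{ for all }a\text{ and all }A\text{ in block }a\Big\}.$$
In particular, $t\ge0$ on $Q(I)$.

Let $\mathcal V_a$ consist of the vectors $\pm e_j$ and $A^\top h/\sqrt r$, for $A$ in block $a$ and $h\in\mathcal H_r$. These sets are symmetric and have at most $e^{C_5L}$ elements in total, where $C_5$ does not depend on $C_4$. Put $K_a=\{x:v^\top x\le1\text{ for all }v\in\mathcal V_a\}$. Then
$$K(I)\doteq\Big\{\theta:\ t\ge0,\ \ \sum_at_a\le1,\ \ x_a\in t_aK_a\text{ for }a\in[p],\ \ \|x_0\|_\infty\le1\Big\}\subseteq\mathbb X_0.$$

Call $I$ *regular* if all vectors in the sets $\mathcal V_a$ have norm at most $\sqrt{8d}$. For fixed $h$, the coordinates of $v=A^\top h/\sqrt r$ are independent and satisfy $\mathbb Ee^{v_j^2/4}\le\sqrt2$. Thus $\Pr\{|v|^2>8d\}\le e^{-d}$. Since $d\ge C_4L$, at least half of the instances are regular. They form the family in the theorem. For regular $I$, the set $K(I)$ contains the ball of radius $1/(12n)$ around the point with all $t_a=1/(2p)$ and all other coordinates zero.

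When $p=1$, the map $\theta\mapsto(1,0)-\theta/3$ sends $\mathbb X_0$ into itself. Indeed, $0\le t\le1$ gives $t/3\le1-t/3\le1$, and $1+n/3\le n$. So $\mathbb X_0$ has asymmetry at most $3$.

### 7.2 One set is safe for few instances

Fix a regular instance $I$ and a point $z\in Q(I)$. We claim that a random instance $I'$ satisfies
$$z+\gamma K(I)\subseteq Q(I')+(\gamma/n)\mathbb B^n\tag{8}$$
with probability at most $\exp(-pn_brd/8)$.

At least $p/2$ blocks have $t_a(z)\le2/p$. Fix such a block, and let $x\in K_a$, where $K_a$ refers to $I$. The two points with $t=e_a$, $x_a=\pm x$ and all other coordinates zero lie in $K(I)$. If (8) holds, every matrix $A'$ in block $a$ of $I'$ therefore satisfies
$$|A'(x_a(z)\pm\gamma x)|\le\sqrt{2r}\Big(\frac2p+\gamma+\frac\gamma n\Big)+\sqrt{rd}\,\frac\gamma n\le\sqrt{2r}\,\gamma\omega.$$
Subtracting gives $|A'x|\le\omega\sqrt{2r}$ for all $x\in K_a$. By polarity, each row of $A'$ lies in $\omega\sqrt{2r}\operatorname{conv}\mathcal V_a$.

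Apply (F3) with $s=\lceil256\omega^2r\rceil$. For $C_4$ large, this set is covered by at most $e^{C_5Ls}\le e^{d/12}$ balls of radius $\sqrt d/4$. Two sign vectors in one such ball differ in at most $d/16$ coordinates. By Hoeffding's inequality, each ball contains at most a fraction $e^{-d/3}$ of all sign vectors.

A random row thus meets the requirement with probability at most $e^{-d/4}$. At least $pn_br/2$ independent rows must meet it, which proves the claim.

### 7.3 Counting shapes and affine maps

Suppose that $\mathcal L$ serves all regular instances. For each of them, choose $\mathbb S_I\in\mathcal L$, an affine map $T_I$ and a vector $z_I$ with
$$z_I+\gamma K(I)\subseteq T_I\mathbb S_I\subseteq Q(I).$$
Since $0\in K(I)$, we have $z_I\in Q(I)$. Each $T_I$ is invertible, because its image has nonempty interior. Replace each shape that is used by a suitable translate of one of its images $T_I\mathbb S_I$. We may then assume that
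$$\frac\gamma{12n}\,\mathbb B^n\subseteq\mathbb S_I\subseteq3n\,\mathbb B^n.$$

Since $T_I\mathbb S_I\subseteq\sqrt2\,n\mathbb B^n$ and $\gamma\ge1/n$, all entries of $T_I$ are bounded by a fixed power of $n$. The maps can therefore be divided into at most $\exp(C_6n^2L)$ groups, such that two maps in one group differ by at most $\gamma/n$ on $3n\mathbb B^n$.

If $I$ and $I'$ use the same shape and the same group, then (8) holds with $z=z_I$. Choosing one representative $I$ for each pair of a shape and a group, we obtain
$$\frac12\le|\mathcal L|\exp\big(C_6n^2L-pn_brd/8\big).$$
By (7), $pn_brd$ is at least an absolute constant times $\gamma^2n^2n_\ell/(L\varepsilon)$. The last condition in (2) absorbs the term $C_6n^2L+\ln2$. Theorem 2 follows. ∎

## 8. Conclusions, extensions, and future directions

For joint linear chance constraints, and in the range of Corollary 1, the worst-case complexity of retaining a $\gamma$-scaled copy of a convex feasible region is $n^2(1+\gamma^2n_\ell/\varepsilon)$, up to logarithmic factors. Sparse linear descriptions attain this order, and no finite library of shapes improves it. Deterministic convex constraints $\theta\in\Theta$ with $K\subseteq\Theta$ can be added by intersecting $\mathbb S$ with $\Theta$.

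The logarithmic factors have not been optimized, so Corollary 1 is a high-dimensional statement and not a numerical design rule. Two questions remain open. The first is whether Theorem 1 extends to constant $\gamma$ for arbitrary $K$; Theorem 3 covers that range for sampled polytopes. The second is whether the quadratic law can be attained in polynomial time for arbitrary asymmetry.

## A. Appendix

### A.1 Known results

**(F1) Uniform convergence** [16, 17]. Let $\hat V$ be the violation frequency on $N$ independent scenarios. There are at most $(Nn_\ell+1)^n$ violation patterns. Hence $\sup_\theta|\hat V-\mathsf{Viol}|>\beta$ has probability at most $8(Nn_\ell+1)^ne^{-N\beta^2/32}$. The probability that some $\theta\notin\mathbb X_\varepsilon$ has $\hat V(\theta)\le\varepsilon/2$ is at most $4(2Nn_\ell+1)^ne^{-\varepsilon N/16}$.

**(F2) John and Kiefer–Wolfowitz** [18, 19]. Every convex body in $\mathbb R^n$ has an affine image between $\mathbb B^n$ and $n\mathbb B^n$. If the largest ellipsoid in the polytope $\{u:b_i^\top u\le1\}$ is centered at $0$, then some probability vector $\nu$ satisfies $\sum_i\nu_ib_i=0$, $M=\sum_i\nu_ib_ib_i^\top\succ0$, and $b_i^\top M^{-1}b_i\le n$ for all $i$. For any finite spanning family in $\mathbb R^n$, the last two properties hold whenever $\nu$ maximizes $\det M$.

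**(F3) Maurey's lemma.** The convex hull of $R$ vectors of norm at most $\rho$ is covered by $R^s$ balls of radius $\rho/\sqrt s$. (Approximate a convex combination by the average of $s$ independent draws from its weights.)

**(F4) Dual Sudakov inequality** [18]. For any norm $\|\cdot\|$ on $\mathbb R^d$ and a standard normal vector $z$, the ball $\mathbb B^d$ is covered by $\exp(C(\mathbb E\|z\|/t)^2)$ balls of radius $t$ in that norm.

**(F5) Sparsification of $\ell_1$ norms** [20, 21]. For a norm $\|x\|_\nu=\sum_i\nu_i|b_i^\top x|$ on $\mathbb R^d$, there is a matrix $B$ with at most $Cd\ln d$ rows such that $\|x\|_\nu\le\|Bx\|_1\le2\|x\|_\nu$. Sampling $Cd\ln(d/\delta)$ rows by Lewis weights gives these inequalities with probability at least $1-\delta$.

**(F6) Polyhedral balls** [22]. Some polytope between $\mathbb B^s$ and $2\mathbb B^s$ is the projection of a linear system with $O(s)$ variables and inequalities.

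**(F7) Random signs** [23]. There is a multiset $\mathcal H_s\subseteq\{\pm1\}^s$ of size $O(s^2)$, closed under negation, whose coordinates are 4-wise independent uniform signs. If $h$ is uniform on $\mathcal H_s$ or on $\{\pm1\}^s$, then $\mathbb E(h^\top v)^4\le3|v|^4$. The Paley–Zygmund inequality and symmetry give $\Pr\{h^\top v\ge|v|/\sqrt2\}\ge1/24$.

**(F8) Nazarov's inequality** [24]. Let $Y_1,\dots,Y_p$ be jointly normal, with arbitrary means and standard deviations at least $\sigma>0$. Then $\Pr\{-a<\max_jY_j\le0\}\le(a/\sigma)(\sqrt{2\ln p}+2)$ for $a>0$.

**(F9) Convex concentration** [25, Theorem 6.10]. A convex $1$-Lipschitz function $f$ of independent $[0,1]$-valued variables satisfies $\Pr\{f>\mathbb Ef+t\}\le e^{-t^2/2}$.

### A.2 Proof of Lemma 1

We repeatedly use the fact that a nonnegative combination of points of $P$ violates at most $\alpha N\le\varepsilon N$ scenarios.

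*Step 1: a spanning family.* We follow the exchange argument of [15]. Choose vertices $u_1,\dots,u_{2d}$ of $P$, repetitions allowed, that maximize $\det A$, where $A=\sum_ju_ju_j^\top=UU^\top$. The numbers $u_j^\top A^{-1}u_j$ sum to $d$, so one of them is at most $1/2$. Replacing that $u_j$ by a vertex $x$ multiplies the determinant by
$$(1-u_j^\top A^{-1}u_j)(1+x^\top A^{-1}x)+(u_j^\top A^{-1}x)^2.$$
By maximality, $x^\top A^{-1}x\le1$. Hence $P\subseteq U\mathbb B^{2d}$.

Let $\mu_0$ be uniform on the columns of $U$. For any probability vector $\mu'$ on the vertices of $P$, define
$$\mu=\tfrac12(\mu_0+\mu'),\qquad b_i=\frac{a_i}{\mathbb E_\mu|a_i^\top x|}.$$
The denominator is at least $\|U^\top a_i\|_1/(4d)>0$. So $b_i$ is continuous in $\mu'$, property (a) holds, and $\mathbb E_\mu|b_i^\top x|=1$. We choose $\mu'$ in Step 3.

*Step 2: random combinations with harmonic weights.* Set
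$$\zeta=\frac\eta{140},\quad \delta=\zeta\varepsilon,\quad u=\frac1{1+\ln(n_\ell/\delta)},\quad T=\Big\lceil\frac{4d}u\Big\rceil,\quad H=\sum_{t=1}^T\frac1t,\quad \Lambda=\frac{2H}\zeta.$$
Then $H$, $\Lambda$ and $1/u$ are at most $CL$. Let $Y_1,\dots,Y_T$ be independent copies of a variable $Y\in[0,4d]$, and let $v\ge u$. Since $Y\le vT$,
$$\Pr\Big\{\max_t\frac{Y_t}t\le v\Big\}\le\exp\Big(-\sum_{t=1}^T\Pr\{Y>vt\}\Big)\le\exp\big(-\mathbb E(Y/v-1)_+\big).\tag{9}$$

Draw $x^{(1)},\dots,x^{(T)}$ independently from $\mu$. Put
$$y_{it}=\frac{b_i^\top x^{(t)}}t,\qquad \rho_i=\Big(\sum_ty_{it}^2\Big)^{1/2}.$$
Apply (9) with $Y=|b_i^\top x|$ and $v=u$. For each scenario $w$, this gives
$$\Pr\{\rho_i\le u\text{ for some row }i\text{ of }w\}\le\delta.\tag{10}$$

Define $\psi_w(x)=(\phi_w(x)/\Lambda-1)_+$ and $\bar\psi_w=\mathbb E_\mu\psi_w$. Let $D_w$ be the event that some row $i$ of $w$ and some $t$ satisfy $y_{it}>2\sum_{t'\ne t}|y_{it'}|$. We claim that
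$$\Pr(D_w)\ge(1-\zeta)(1-e^{-\bar\psi_w}).\tag{11}$$

Call $t$ a *hit* if $\phi_w(x^{(t)})>\Lambda t$, and let $E$ be the event that a hit exists. By (9) with $Y=(\phi_w)_+$ and $v=\Lambda$, we have $\Pr(E)\ge1-e^{-\bar\psi_w}$. Associate with each hit $t$ the first row attaining $\phi_w(x^{(t)})$. Let $t^*$ be the first hit, and let $i^*$ be its row.

Fix $t$. On $E\cap\{t^*\ne t\}$, the row $i^*$ equals the row of the first hit among the indices other than $t$. The existence of that hit and its row are independent of $x^{(t)}$. Therefore
$$\mathbb E\big[|y_{i^*t}|\,\mathbf 1_{E\cap\{t^*\ne t\}}\big]\le\Pr(E)/t.$$
Sum over $t$ and use Markov's inequality. The event that $E$ holds and $\sum_{t\ne t^*}|y_{i^*t}|>\Lambda/2$ has probability at most $\zeta\Pr(E)$. Since $y_{i^*t^*}>\Lambda$, this proves (11).

On $D_w$, every vector $\sum_t\lambda_tx^{(t)}/t$ with all $\lambda_t\in[3/4,5/4]$ violates $w$. Hence $\sum_w\Pr(D_w)\le\varepsilon N$, and (11) gives
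$$\sum_w(1-e^{-\bar\psi_w})\le2\varepsilon N\qquad\text{for every }\mu'.\tag{12}$$

*Step 3: a fixed point.* Given $\mu'$ and a probability vector $\nu$, consider the nonnegative convex function
$$h(x)=\|x\|_\nu+\frac1{\varepsilon N}\sum_w\frac{\psi_w(x)}{1+\bar\psi_w}.$$
Since $y/(1+y)\le1-e^{-y}$ for $y\ge0$, (12) gives $\mathbb E_\mu h\le3$.

Map $(\mu',\nu)$ to the set of pairs $(\mu'',\nu'')$ in which $\mu''$ is supported on the vertices that maximize $h$, and $\nu''$ maximizes $\det\sum_i\nu_i''b_ib_i^\top$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\mu',\nu)$, which we now fix. At this point,
$$\max_Ph=\mathbb E_{\mu'}h\le2\,\mathbb E_\mu h\le6.$$
Together with (F2), this proves (b).

Call $w$ *light* if $\bar\psi_w\le\ln(1/\zeta)$. For $x\in P$,
$$\sum_{w\text{ light}}\psi_w(x)\le6\big(1+\ln(1/\zeta)\big)\varepsilon N.$$
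If $\phi_w(x)>t\ge2\Lambda$, then $\psi_w(x)\ge t/(2\Lambda)$. So (c) holds for any set $G$ of light scenarios.

*Step 4: the center.* Let $z_1,\dots,z_T$ be independent standard normal variables, independent of the $x^{(t)}$. Put
$$\tau=\frac1{4\sqrt{2\ln(2(T+n_\ell)/\delta)}},\qquad \lambda=\frac\zeta{\sqrt{2\ln n_\ell}+2},\qquad \tilde c=\sum_t(1+\tau z_t)\frac{x^{(t)}}t.$$
If some $|\tau z_t|$ exceeds $1/4$, which has probability at most $\delta$, set $G=\emptyset$. Otherwise $c=\tilde c/\tilde c_d$ lies in $P$, and $0<\tilde c_d\le2H$. In that case set
$$G=\{w\text{ light}:\ \phi_w(\tilde c)\le-\lambda\tau u\}.$$
Since $\lambda\tau u/(2H)\ge1/(CL^3)$, property (d) holds. In this second case, a scenario outside $G$ is of one of three types.

1. *It is violated by $\tilde c$.* These scenarios form a fraction at most $\alpha$.

2. *It is neither light nor violated by $\tilde c$.* Then $D_w$ fails, which by (11) has probability at most $2\zeta$. By (12), at most $4\varepsilon N$ scenarios are not light. The expected fraction is at most $8\delta$.

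3. *It satisfies $-\lambda\tau u<\phi_w(\tilde c)\le0$.* Condition on the $x^{(t)}$. By (10), at an expected cost $\delta$, we may restrict attention to scenarios whose rows all have $\rho_i>u$. The variables $b_i^\top\tilde c$ are jointly normal, with means $m_i=\sum_ty_{it}$ and standard deviations $\tau\rho_i$.

   Call $w$ *critical* if one of its rows has $m_i>-\rho_i/\sqrt2$. For independent uniform signs $s_t$, the nonnegative combination $\sum_t(1+s_t)x^{(t)}/t$ violates a critical scenario with probability at least $1/24$, by (F7). So at most $24\varepsilon N$ scenarios are critical. By (F8), each of them is of type 3 with probability at most $\zeta$.

   A noncritical scenario is of type 3 only if some $b_i^\top\tilde c$ exceeds its mean by more than $\rho_i/\sqrt2-\lambda\tau u\ge\rho_i/4$. This has probability at most $n_\ell e^{-1/(32\tau^2)}\le\delta$. The expected fraction of type 3 is therefore at most $26\delta$.

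Adding the exceptional event, the expected fraction of scenarios outside $G$ is at most $\alpha+35\delta=\alpha+\beta<1$. Some realization is within this bound. It has $G\ne\emptyset$, and it provides the required $c$ and $G$. ∎

### A.3 Proof of Lemma 2

Change coordinates so that $M=I$. Then $|b_i|\le\sqrt d$, and a standard normal vector $z$ satisfies $\mathbb E\max_i|b_i^\top z|\le\sqrt{2d\ln(2R)}$. Part (i) follows from (F4), applied to the norm $\max_i|b_i^\top x|$ with radius $t/2$.

For (ii), the identity $x=\sum_i\nu_i(b_i^\top x)b_i$ shows that the set lies in $\operatorname{conv}\{\pm b_i\}$. On this hull $|b_i^\top x|\le d$, so one cell suffices when $t\ge2d$. Otherwise, apply (F3) with $s=\lceil d/t\rceil\le3d/t$. It covers the hull by $(2R)^s$ Euclidean balls of radius $\sqrt t$. By (i), each ball is a union of at most $\exp(Cd\ln(2R)/t)$ $t$-cells. ∎
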